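# Bayesian Representability of Replicator Dynamics and the Limits of Dominance beyond Three Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicator dynamics with expected-utility payoffs can be read as Bayesian updating in some games and not in others. Ruiz-Serra, Ay and Harré showed that, for an agent with two actions, dominance decides which. With more actions their criterion depends on the unit of payoff, although the orbits do not. We determine how far a dominance criterion extends when this unit, or equivalently the rate of observation, is free. An agent with three payoff-distinct actions is Bayesian at some scale if and only if no action is matched or beaten by a mixture of the others, and the admissible scales then form an interval. Both statements fail at four actions. With $n\ge4$ actions against $m\ge5n$, the admissible scales form at least $\frac12\lfloor m/n\rfloor^{\lfloor n/2\rfloor}$ separate windows on an open set of payoffs. For fixed $n$ there are at most $m^{n-2+o(1)}$ windows, so the exponent $2$ is exact for four actions. On an open set of $n\times n$ games, the scales at which both agents are Bayesian form $n^{\Omega(\log n)}$ windows. When the numbers of actions are part of the input, deciding whether any scale is admissible is NP-complete for payoffs in $\{-1,0,1\}$. Unless $\mathrm{NP}=\mathrm{coNP}$, no efficiently checkable obstruction can therefore replace dominance in general.

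## I. Introduction

A population under selection and a statistician weighing hypotheses can obey the same differential equation. Ruiz-Serra, Ay and Harré [1] asked in which games the expected-utility replicator equation describes a Bayesian learner. For an agent with two actions, they found that this happens exactly when neither action weakly dominates the other. For more actions they gave a criterion in the exponentiated payoffs. That criterion can change its verdict when all payoffs are multiplied by a positive constant, an operation that moves no orbit.

This paper leaves the constant free and asks how far dominance then decides the question. The answer is three actions. The rest of this section defines the admissible scales. Section II proves the three-action criterion and shows that it fails at four. Section III bounds the number of times that the Bayesian reading can appear and disappear as the scale varies. Section IV proves that deciding whether it ever appears is NP-complete in win–lose–draw games.

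Formally, let an agent have payoff matrix $A\in\mathbb R^{n\times m}$ and mixed strategy $x$, and let its opponent have payoff matrix $B\in\mathbb R^{m\times n}$ and mixed strategy $y$. The linear replicator dynamics [2] are

$$
\dot x_i=x_i\big((Ay)_i-x^\top Ay\big),\qquad \dot y_k=y_k\big((Bx)_k-y^\top Bx\big). \tag{1}
$$

### A. Bayesian Interpretation

Following Shalizi [3] and Harper [4], regard action $i$ as a hypothesis that assigns probability $p_i(k)>0$ to opponent action $k$. Suppose that actions drawn from $y$ are observed at rate $1/\lambda$. Bayes' rule then gives the posterior log-odds the mean velocity

$$
\frac1\lambda\sum_k y_k\ln\frac{p_i(k)}{p_j(k)}.
$$

Under (1), the velocity of $\ln(x_i/x_j)$ is $(Ay)_i-(Ay)_j$. The two agree for all $i,j,y$ precisely when $p_i(k)=e^{\lambda A_{ik}}u_k$ for some positive vector $u$. Each $p_i$ must also sum to one.

**Definition I.1 (Admissible scales and windows).** Let $M(\lambda)=\exp(\lambda A)$, taken entrywise. A scale $\lambda>0$ is *admissible* if $M(\lambda)u=\mathbf 1$ for some $u\in\mathbb R^m_{>0}$. Write $\Lambda(A)$ for the set of admissible scales. A *window* is a connected component of $\Lambda(A)$.

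The conventional Bayesian representation of [1] exists exactly when $1\in\Lambda(A)$. Replacing $(A,B)$ by $(\lambda A,\lambda B)$ only rescales time in (1), so the orbits do not single out the value $1$. Repeating a row or a column of $A$ leaves $\Lambda(A)$ unchanged.

### B. Certificates

Let $V=\{\xi\in\mathbb R^n:\sum_i\xi_i=0\}$. Each payoff column $a\in\mathbb R^n$ defines a linear form on $V$,

$$
F_a(\lambda)\,\xi=\sum_i\xi_i e^{\lambda a_i}.
$$

Every non-zero element of $V$ is a positive multiple of a difference of mixed strategies. Proposition II.2 of [1], applied to $\lambda A$, therefore reads as follows.

**Lemma I.1 (Certificates [1]).** *A scale $\lambda$ is inadmissible if and only if some $\xi\in V$ satisfies $F_a(\lambda)\xi\ge0$ for every column $a$ of $A$, with at least one strict inequality.*

We call such a $\xi$ a *certificate* at $\lambda$.

As [1] notes, this lemma is a case of Weinstein's characterisation of best-reply sets [5]. The matrix $M(\lambda)$ is the payoff matrix of a risk-seeking agent with exponential utility. Weinstein [6] showed that the set of rationalisable actions varies monotonically with risk attitude. Admissibility asks for more, namely one full-support belief under which all actions tie, and we show that this property is far from monotone. The equation $M(\lambda)u=\mathbf 1$ also defines the weightings of a rescaled metric space in Leinster's theory of magnitude [7].

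## II. Agents with Few Actions

### A. Redundant Strategies

Call strategy $j$ *redundant* if some mixed strategy $p$ with $p_j=0$ satisfies $p^\top A\ge A_{j\cdot}$ entrywise. Equality is allowed. Two conclusions hold in every dimension. The first is the Jensen argument of [1], extended to ties.

**Proposition II.1 (Two dominance tests).** *Let $A$ have pairwise distinct rows.*

1. *If some strategy is redundant, then $\Lambda(A)$ is empty.*
2. *If no non-zero $\xi\in V$ satisfies $\xi^\top A\ge0$, then every sufficiently small scale is admissible.*

*Proof.* For the first part, Jensen's inequality gives

$$
p^\top M(\lambda)\ge\exp(\lambda p^\top A)\ge M(\lambda)_{j\cdot}.
$$

Equality in every column would force each row in the support of $p$ to equal row $j$. Hence $p-e_j$ is a certificate at every scale.

For the second part, put

$$
Q(\lambda)=\frac{M(\lambda)-\mathbf 1\mathbf 1^\top}{\lambda},\qquad Q(0)=A. \tag{2}
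$$

This matrix is jointly continuous in $\lambda\ge0$ and $A$. Certificates satisfy $\xi^\top Q(\lambda)\ge0$. Unit certificates at scales tending to zero would thus accumulate at a non-zero $\xi\in V$ with $\xi^\top A\ge0$. ∎

We also use the power mean inequality: for a mixed strategy $p$, the quantity

$$
\Big(\sum_i p_i e^{\lambda A_{ik}}\Big)^{1/\lambda} \tag{3}
$$

is non-decreasing in $\lambda$. A certificate $p-e_j$ therefore remains a certificate at larger scales, which is the monotonicity of [6] in this setting. A certificate $e_j-p$ remains one at smaller scales.

### B. Three Actions

**Theorem II.1 (Dominance decides up to three actions).** *Let $A$ have $n\le3$ pairwise distinct rows and any number of columns. Then $\Lambda(A)$ is non-empty if and only if no strategy is redundant. In that case it is an interval, possibly a single point.*

*Proof.* Necessity is Proposition II.1. The case $n=1$ is trivial, and the case $n=2$ follows from Corollary II.1 of [1]. Let $n=3$, assume that no strategy is redundant, and put

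$$
K(\lambda)=\{\xi\in V\setminus\{0\}:\xi^\top M(\lambda)\ge0\}.
$$

No element of $K(\lambda)$ has a zero entry. Such an element would be a positive multiple of some $e_i-e_j$, making $j$ redundant.

Suppose that $\xi$ is a certificate at $\lambda$ and that $\xi'\in K(\lambda)$. Every point of the segment from $\xi$ to $\xi'$, except possibly $\xi'$, is a certificate. The segment therefore lies in $K(\lambda)$, and $\xi'$ has the same signs as $\xi$.

It follows that the inadmissible scales split into two disjoint sets. On the set $U$, every element of $K(\lambda)$ has exactly one negative entry. On the set $D$, every element has exactly one positive entry. By (3), $U$ is closed under increasing $\lambda$ and $D$ is closed under decreasing it. Their common complement $\Lambda(A)$ is an interval or is empty.

Suppose that it is empty. If scales in $U$ converge to $\lambda>0$, their unit certificates accumulate at an element of $K(\lambda)$. This element has no zero entry, so it has exactly one negative entry, and $\lambda\in U$. Thus $U$ is closed in $(0,\infty)$, and likewise $D$. By connectedness, one of them is all of $(0,\infty)$.

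If $U=(0,\infty)$, let $\lambda\to0$ and use (2). We obtain a non-zero $\xi\in V$ with $\xi^\top A\ge0$ and exactly one negative entry. That entry marks a redundant strategy.

If $D=(0,\infty)$, every scale has a certificate $e_j-p$ with $p_j=0$, and $p_i\ge\frac12$ for some $i\ne j$. Choose a sequence $\lambda\to\infty$ along which $i$ and $j$ are constant. Then $e^{\lambda A_{jk}}\ge\frac12e^{\lambda A_{ik}}$ for all $k$, which forces $A_{j\cdot}\ge A_{i\cdot}$. So $i$ is redundant. Both cases contradict the assumption. ∎

**Remark II.1 (The known counterexample is a tie).** The $3\times3$ example in Remark II.1 of [1] has no dominated strategy and no Bayesian representation. Its third row is the average of the first two. Theorem II.1 shows that, with three actions, such ties are the only obstruction apart from dominance that persists at every scale.

The interval can degenerate. For the rows $(0,3)$, $(2,2)$, $(3,0)$, put $t=e^\lambda$. The first and third rows force $u_1=u_2$, and the second then gives $1+t^3=2t^2$. The only admissible scale is $\ln\phi$, where $\phi=(1+\sqrt5)/2$.

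### C. Four Actions

**Proposition II.2 (Robust failure at four actions).** *There is a non-empty open set of $4\times4$ matrices in which every strategy is the unique best reply to some belief, yet no scale is admissible.*

*Proof.* Take

$$
A=\begin{pmatrix}0&0&3&3\\2&2&2&2\\3&3&0&0\\4&4&-3&-3\end{pmatrix}.
$$

The rows are the unique best replies when the first two columns have total probability in $(0,\frac13)$, $(\frac13,\frac23)$, $(\frac23,\frac34)$ and $(\frac34,1)$ respectively. This property survives small perturbations.

For every $\lambda\ge0$, no non-trivial combination of the two distinct columns of $Q(\lambda)$ is a constant vector. Indeed, the first and third rows force equal coefficients. At $\lambda=0$ the second row then fails. For $\lambda>0$ the second row forces $e^\lambda=\phi$, and the fourth fails because $\phi^4+\phi^{-3}>2\phi^2$.

The two columns thus define independent forms on $V$, so some $\xi\in V$ makes every entry of $\xi^\top Q(\lambda)$ positive. By compactness of $[0,1]$, all matrices near $A$ have certificates at every scale $\lambda\le1$.

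Finally, $1+e^3>2e^2$, so $\frac12(e_1+e_3)-e_2$ is a certificate at $\lambda=1$ with all inequalities strict. It remains one for nearby matrices, and by (3) it covers all $\lambda\ge1$. ∎

## III. The Number of Windows

Let $W(n,m)$ be the largest number of windows of a real $n\times m$ matrix. Theorem II.1 gives $W(n,m)=1$ for $n\le3$, however large $m$ is.

**Theorem III.1 (Growth of the number of windows).** *For $n\ge4$ and $m\ge5n$, there is a non-empty open set of $n\times m$ matrices with at least*

$$
\tfrac12\lfloor m/n\rfloor^{\lfloor n/2\rfloor}
$$

*windows each. For fixed $n\ge4$ and $m\to\infty$, we have $W(n,m)\le m^{n-2+o(1)}$. In particular,*

$$
W(4,m)=m^{2+o(1)}.
$$

The lower bound occupies the next two subsections. The upper bound is proved in Appendix A.

The construction draws on polytopes with few facets and large planar shadows, such as the deformed products of Amenta and Ziegler [8]. Bach, Disser, Huiberts and Mosis [9] placed the vertices of such a shadow on a parabola. Lemma III.1 is a variant of their construction, written with reflections in the manner of Kaibel and Pashkovich [10]. Alone, it gives the exponent $\lfloor n/2\rfloor-1$. The new step is to find pairs of payoff columns that sweep the same parabola at different scales without obstructing one another. This supplies the further factor of $m$ that makes the exponent exact at four actions.

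### A. Folding a Parabola

Call a finite list of linear forms *solvable* if some point makes all of them positive, and *blocked* if only the origin makes all of them non-negative. Both properties survive small perturbations of the forms, the second by compactness of the unit sphere. They also survive positive rescaling of the forms and linear changes of coordinates. By Lemma I.1, $\lambda$ is inadmissible if the list of column forms $F_a(\lambda)$ is solvable, and admissible if that list is blocked.

Put $k=\lfloor n/2\rfloor-1$ and $N=\lfloor m/n\rfloor\ge5$. On $\mathbb R^{n-1}$ use coordinates $h,X_1,Y_1,\dots,X_k,Y_k$, with one further coordinate $Z$ if $n$ is odd. For $0\le j\le N$, define

$$
L_j(h,X,Y)=N(N-j)X+NjY-j(N-j)h.
$$

The coefficients of $X$ and $Y$ are non-negative and sum to $N^2$, and

$$
L_j\big(1,s^2,(1-s)^2\big)=(Ns-j)^2. \tag{4}
$$

Consider the *static* forms

$$
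\begin{aligned}
&L_j(h,X_l,Y_l)-X_{l+1}&&(l<k,\ j\text{ even}),\\
&L_j(h,X_l,Y_l)-Y_{l+1}&&(l<k,\ j\text{ odd}),\\
&L_j(h,X_k,Y_k)-h/4&&(j\text{ even}),\\
&h+X_l,\quad h+Y_l&&(l\le k),
\end{aligned} \tag{5}
$$

together with $h\pm Z$ if $n$ is odd. Add the two *moving* forms

$$
s^2h-X_1,\qquad (1-s)^2h-Y_1. \tag{6}
$$

**Lemma III.1 (Alternation).** *Let $s=i/N^k$ for an integer $0\le i\le N^k$. If $i$ is odd, the list (5)–(6) is solvable by a point with $h=1$. If $i$ is even, the list is blocked.*

*Proof.* Set $s_1=s$ and $s_{l+1}=\operatorname{dist}(Ns_l,2\mathbb Z)$. Then $s_{l+1}=\operatorname{dist}(N^ls,2\mathbb Z)$, so $s_{k+1}$ is $0$ for even $i$ and $1$ for odd $i$. The minimum of $(Ns_l-j)^2$ over even $j\in[0,N]$ is $s_{l+1}^2$. Over odd $j\in[0,N]$ it is $(1-s_{l+1})^2$.

Suppose that all the forms are non-negative at some point. From $-h\le X_1\le s^2h$ we get $h\ge0$. If $h=0$, then $X_1=Y_1=0$, and by induction every coordinate vanishes. Otherwise scale to $h=1$. Equation (4) and the monotonicity of $L_j$ give, inductively,

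$$
X_l\le s_l^2,\qquad Y_l\le(1-s_l)^2.
$$

The third line of (5) now implies $s_{k+1}^2\ge\frac14$. So $i$ is odd.

Conversely, for odd $i$ take $h=1$, $Z=0$, and

$$
X_l=s_l^2-\eta(2N^2)^l,\qquad Y_l=(1-s_l)^2-\eta(2N^2)^l.
$$

For small $\eta>0$, all the forms are positive. ∎

### B. Realisation by Payoff Columns

*Proof of the lower bound in Theorem III.1.*

**Step 1: Two columns with a common double root.** Put $p=\frac32-\sqrt2$, $t_0=1+\sqrt2$ and $\lambda_0=\ln t_0$. Padding with zeros to length $n$, let

$$
a=(3,1,2,0),\qquad b=(3,1,0,2),\qquad \xi_0=\big(p,\,1-p,\,-\tfrac12,\,-\tfrac12\big)\in V.
$$

We have $pt_0^2=\frac12$ and $2pt_0=\frac12-p$. Hence, with $t=e^\lambda$,

$$
F_a(\lambda)\xi_0=F_b(\lambda)\xi_0
=pt^3-\tfrac12t^2+(1-p)t-\tfrac12
=p(t-1)(t-t_0)^2.
$$

Call this function $\varphi(\lambda)$. It is positive for all $\lambda>0$ other than $\lambda_0$, and

$$
\varphi(\lambda_0e^\tau)=\kappa\tau^2+O(\tau^3)
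$$

for some $\kappa>0$.

The forms $F_a(\lambda_0)$ and $F_b(\lambda_0)$ take equal non-zero values at $e_1-e_2$ and opposite non-zero values at $e_3-e_4$. They are therefore independent, and both vanish at $\xi_0$. Write $z$ for the list of coordinates other than $h$. We can choose a linear isomorphism $\Gamma$ from $\mathbb R^{n-2}$ onto a complement of $\xi_0$ in $V$ such that

$$
F_a(\lambda_0)\Gamma z=-X_1,\qquad F_b(\lambda_0)\Gamma z=-Y_1.
$$

For $\delta>0$, give $V$ the coordinates

$$
\xi=h\xi_0+\kappa\delta^2\,\Gamma z. \tag{7}
$$

**Step 2: Repeated sweeps.** Include in the payoff matrix the $2N$ columns

$$
2^{-r}a,\qquad 2^{-r}e^{-\delta}b\qquad(1\le r\le N).
$$

We test admissibility at the scales

$$
\lambda_{r,i}=2^r\lambda_0e^{\delta s},\qquad s=i/N^k,\quad 1\le r\le N,\quad 0\le i\le N^k.
$$

At $\lambda_{r,i}$, the $r$-th pair of columns gives the forms $F_a(\lambda_0e^{\delta s})$ and $F_b(\lambda_0e^{\delta(s-1)})$. In the coordinates (7), as $\delta\to0$,

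$$
\frac{F_a(\lambda_0e^{\delta s})\xi}{\kappa\delta^2}\to s^2h-X_1,\qquad
\frac{F_b(\lambda_0e^{\delta(s-1)})\xi}{\kappa\delta^2}\to(1-s)^2h-Y_1.
$$

These are the moving forms (6). Both forms of any other pair $r'\ne r$ converge, without rescaling, to $\varphi(2^{r-r'}\lambda_0)h$. This is a positive multiple of $h$, and adding it to the list changes neither conclusion of Lemma III.1.

There are finitely many test scales. We can therefore fix $\delta<\ln2$ so small that, at every $\lambda_{r,i}$, the $2N$ column forms together with the static forms are solvable for odd $i$ and blocked for even $i$.

**Step 3: Static columns.** With $\delta$ fixed, each static form equals $\xi\mapsto c^\top\xi$ for some $c\in\mathbb R^n$. Include the column $\varepsilon c$. Since the entries of $\xi$ sum to zero,

$$
\frac{F_{\varepsilon c}(\lambda)\xi}{\varepsilon\lambda}\to c^\top\xi\qquad(\varepsilon\to0).
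$$

For small $\varepsilon>0$, the scale $\lambda_{r,i}$ is thus admissible exactly when $i$ is even.

**Step 4: Counting.** The number of columns is at most

$$
2N+k(N+3)+2\le(2k+2)N\le m,
$$

where we used $N\ge5$ and $k\ge1$. Repeat columns to reach $m$. Each column list remains solvable or blocked under small changes of the payoffs, so the verdicts at all test scales hold on an open set.

Because $\delta<\ln2$, the test scales increase in the lexicographic order of $(r,i)$. For odd $i$, the admissible scale $\lambda_{r,i-1}$ is followed by the inadmissible scale $\lambda_{r,i}$. These admissible scales therefore lie in different windows. There are $N\lceil N^k/2\rceil\ge\frac12N^{k+1}$ of them. ∎

### C. Square Games

The matrices above have more columns than rows, so the opponent is generically not Bayesian at any given scale [1, Remark II.1]. The next theorem gives superpolynomially many windows for both agents at once.

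**Theorem III.2 (Both agents in square games).** *For all large $n$, there is a non-empty open set of $n\times n$ bimatrix games $(A,B)$ in which $\Lambda(A)\cap\Lambda(B)$ has $n^{\Omega(\log n)}$ connected components.*

We use a theorem of Carstensen [11]; see Gajjar and Radhakrishnan [12, Theorem 1] for a full proof of a stronger version. There are directed acyclic graphs on $\nu$ vertices, with a source, a sink and edge weights affine in $\lambda$, for which the least weight of a source–sink path has $R=\nu^{\Omega(\log\nu)}$ linear pieces. We turn these pieces into sign changes by the standard device of assigning signs to dominant monomials.

We also need a way to write equations into a game. If $A$ has a zero row, then $\lambda$ is admissible exactly when some positive $u$ satisfies

$$
\sum_k\big(e^{\lambda A_{ik}}-1\big)u_k=0\quad\text{for every other row }i. \tag{8}
$$

Indeed, (8) makes all entries of $M(\lambda)u$ equal, and $u$ can then be rescaled.

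*Proof of Theorem III.2.* Negate the edge weights, translate the parameter and perturb the weights slightly. We obtain weights $w_e(\lambda)$ with non-zero slopes, and scales $0<\mu_1<\dots<\mu_R$ at which the heaviest paths $P_1,\dots,P_R$ are unique and distinct.

Give the edges independent uniform signs, and let $\sigma(P)$ be the product of the signs along a path $P$. Two distinct paths have opposite signs with probability $\frac12$. Fix a choice for which $\sigma(P_1),\dots,\sigma(P_R)$ changes sign at least $(R-1)/2$ times. For large $T$, the function

$$
f(\lambda)=\sum_P\sigma(P)\prod_{e\in P}e^{Tw_e(\lambda)}
$$

has sign $\sigma(P_r)$ at every $\mu_r$. Write $e^{Tw_e(\lambda)}=c_ee^{a_e\lambda}$, where $c_e>0$ and $a_e\ne0$.

Double each vertex to record the sign of the path so far, and keep the vertices reachable from the positive copy of the source. Introduce one variable for each vertex and each edge of this graph, and one more variable $u_*$. Impose

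$$
u_e=e^{a_e\lambda}u_{\operatorname{tail}(e)},\qquad
u_v=\sum_{e\text{ into }v}c_eu_e\quad(v\ne\text{source}),\qquad
u_*=u_{\text{sink},+}-u_{\text{sink},-}.
$$

The system is triangular, with one equation fewer than it has variables. Setting $u_{\text{source}}=1$ gives $u_*=f(\lambda)$ and makes every other variable positive.

We realise these equations through (8), with one column for each variable. A row with payoff $a\ne0$ in column $u$, payoff $-a$ in column $u'$ and zeros elsewhere imposes exactly $u'=e^{a\lambda}u$. A row with payoffs $\varepsilon c_j$ in columns $u_j$ and $-\varepsilon$ in column $u'$ imposes

$$
u'=\sum_j\frac{e^{\lambda\varepsilon c_j}-1}{1-e^{-\lambda\varepsilon}}\,u_j,
$$

whose coefficients tend to the $c_j$ as $\varepsilon\to0$. Adding the zero row gives a square matrix $A_0$ of order $O(\nu^2)$. Further equations of the form $u'=e^\lambda u_{\text{source}}$ pad it to any larger order.

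Fix a small $\varepsilon$. At each $\mu_r$, the vectors $u$ for which $M(\mu_r)u$ is constant form a line. That line is spanned by a vector whose entries are all positive, except that $u_*$ has sign $\sigma(P_r)$. The defining system has full row rank, so the line varies continuously with the payoffs. For every matrix near $A_0$, the scale $\mu_r$ is therefore admissible exactly when $\sigma(P_r)=1$.

Thus $\Lambda(A)\cap\Lambda(B)$ has at least $(R-1)/4$ components for all $(A,B)$ near $(A_0,A_0)$. Take $\nu$ proportional to $\sqrt n$. ∎

## IV. Win–Lose–Draw Games

If a column $a$ contains at most two payoff values, then $F_a(\lambda)$ is a positive multiple of a form independent of $\lambda$. When this holds for every column, either all scales are admissible or none is. Three payoff values already make the problem hard.

**Theorem IV.1 (Three payoff values).**

1. *Given $A\in\{-1,0,1\}^{n\times m}$, deciding whether $\Lambda(A)\ne\emptyset$ is NP-complete. This remains true for square matrices.*
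2. *The largest number of windows of a matrix in $\{-1,0,1\}^{n\times n}$ is $2^{\Theta(n)}$.*

Linear programs with arbitrary coefficients depending on one parameter are known to be hard. Bresler, Guo and Polyanskiy [13, Theorem 14] prove this for feasibility at every parameter value; see also [14]. Our reduction follows the pattern, going back to Pardalos and Vavasis [15], of using one square to select a vertex of a polytope. The polytope is the Klee–Minty cube, whose exponential shadow was found by Gärtner, Helbling, Ota and Takahashi [16]. The additional task is to express the whole system through wins, losses and draws, with strictly positive variables.

*Proof.*

**Step 1: Arithmetic by rows.** Put $t=e^\lambda>1$ and include a zero row. Dividing (8) by $1-t^{-1}$ shows that each other row imposes

$$
t\sum_{k:A_{ik}=1}u_k=\sum_{k:A_{ik}=-1}u_k.
$$

One row therefore expresses $w=tu$. With a fresh variable $z$, the two rows $z=tu$ and $z=tw$ express $w=u$. The two rows $z=t(u+v)$ and $z=tw$ express $w=u+v$; to double a variable, copy it first. A strict inequality becomes an equation with a positive slack variable.

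We can thus impose equations and strict inequalities between expressions built from positive variables by addition and multiplication by $t$. The numbers of rows and columns are linear in the number of operations and constraints.

**Step 2: The system.** Take a 3-CNF formula with $k$ variables and $c$ clauses. Introduce positive variables $h,z_1,\dots,z_k$, and write $s_l=z_l/h$, $s_{k+1}=0$ and $\varepsilon=\frac18$. Impose $t=1+s_1$, together with

$$
\alpha_l:=s_l-\varepsilon s_{l+1}>0,\qquad
\beta_l:=1-\varepsilon s_{l+1}-s_l>0\qquad(1\le l\le k), \tag{9}
$$

$$
\Phi:=\sum_{l=1}^k\varepsilon^{2l-2}\alpha_l-s_1^2<\varepsilon^{2k}. \tag{10}
$$

Give the literals of variable $l$ the values $s_l$ and $1-s_l$. Require the values in each clause to sum to more than $\frac12$.

After multiplication by $h$, the only non-linear term is $hs_1^2=(t-1)z_1$. Clear denominators, move negative terms to the other side, and evaluate (10) by Horner's rule. Step 1 then produces, in polynomial time, a matrix with $O(k+c)$ rows and columns. Its admissible scales are exactly the numbers $\ln(1+s_1)$ arising from solutions of the system.

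**Step 3: Solutions give satisfying assignments.** Since $\alpha_l\beta_l=\alpha_l-s_l^2+\varepsilon^2s_{l+1}^2$, telescoping gives

$$
\Phi=\sum_{l=1}^k\varepsilon^{2l-2}\alpha_l\beta_l.
$$

By (9), we have $0<s_l<1$ and $\alpha_l+\beta_l\ge\frac34$. So (10) implies

$$
\gamma_l:=\min(\alpha_l,\beta_l)<\tfrac83\,\varepsilon^{2(k-l+1)}\le\tfrac1{24}. \tag{11}
$$

If $\gamma_l=\alpha_l$, then $s_l<\frac16$, and we call variable $l$ false. Otherwise $s_l>\frac56$, and we call it true. Three false literals have total value less than $\frac12$, so the assignment satisfies the formula.

**Step 4: Satisfying assignments give separate windows.** For a satisfying assignment, let $v$ be the vertex of the closure of (9) at which $\alpha_l=0$ for false variables and $\beta_l=0$ for true ones. There $\Phi=0$, and every clause has value at least $\frac78$. All points of the non-empty open polytope (9) sufficiently close to $v$ are therefore solutions. This proves NP-hardness.

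Any solution with this assignment satisfies $|s_l-v_l|\le\gamma_l+\varepsilon|s_{l+1}-v_{l+1}|$. By (11),

$$
|s_1-v_1|\le\sum_{l=1}^k\varepsilon^{l-1}\gamma_l<\varepsilon^k.
$$

If two assignments first differ at index $l$, their vertices satisfy $|v_l-v_l'|\ge\frac34$. Hence

$$
|v_1-v_1'|\ge\tfrac34\varepsilon^{l-1}\ge6\varepsilon^k.
$$

Different satisfying assignments therefore give different windows. With no clauses, we obtain at least $2^k$ windows from $O(k)$ rows and columns. Repeating rows and columns makes the matrix square.

**Step 5: Upper bounds.** For any $A\in\{-1,0,1\}^{n\times m}$, let $C(t)$ be the $(n-1)\times m$ matrix with entries $t^{A_{ik}+1}-t^{A_{nk}+1}$. The scale $\ln t$ is admissible exactly when $C(t)$ has a strictly positive kernel vector.

Decompose non-negative kernel vectors into extreme rays. A strictly positive one exists exactly when every column belongs to a *positive circuit*, meaning a minimal dependent set of columns whose dependence has positive coefficients. By Cramer's rule, this is determined by the signs of the minors of $C(t)$. There are at most $2^{n+m}$ minors, each a polynomial of degree at most $2n$. So there are $2^{O(n+m)}$ windows.

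For membership in NP, guess for each column a circuit $S$ containing it, and $|S|-1$ rows on which that circuit attains its rank. Positivity is certified by two conditions. The signed cofactors on those rows must share a strict sign, and the minors obtained by adding any one further row must vanish. These are polynomially many sign conditions on univariate integer polynomials of polynomial degree and bit length. Whether some $t>1$ satisfies all of them can be decided in polynomial time [17, Ch. 10]. ∎

Taking $B=A$ gives the same conclusions for both agents of a symmetric game.

**Corollary IV.1 (No short obstruction).** *Unless $\mathrm{NP}=\mathrm{coNP}$, the statement $\Lambda(A)=\emptyset$ has no general system of polynomial-size witnesses checkable in polynomial time, even for square matrices with entries in $\{-1,0,1\}$.*

*Proof.* Such witnesses would place the complement of an NP-complete problem in NP. ∎

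A dominated strategy, together with a mixture that dominates it, is a witness of this kind. Theorem II.1 shows that such witnesses, with ties allowed, suffice for three actions. Under the assumption of Corollary IV.1, no efficiently checkable refinement of them suffices for all games.

## V. Conclusion

Once the observation rate is free, the dominance criterion of [1] extends from two actions to three, with ties counted as obstructions (Theorem II.1). It fails on an open set of four-action games (Proposition II.2). At the same threshold, the largest number of windows jumps from one to essentially quadratic in the number of opponent actions (Theorem III.1). In larger games the number can be exponential, and deciding whether a window exists is NP-complete for win–lose–draw payoffs (Theorem IV.1).

These results concern exact representations, and the windows constructed here can be very narrow. We make no corresponding claim about approximate representations. For fixed $n\ge5$, the growth exponent of $W(n,m)$ remains undetermined between $\lfloor n/2\rfloor$ and $n-2$. The exponential examples among square games use repeated rows or columns, and for open sets of square games we have proved only the lower bound $n^{\Omega(\log n)}$.

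## Appendix A: Proof of the Upper Bound in Theorem III.1

Fix $n\ge4$. All implicit constants may depend on $n$. We use two published facts.

- A sum of $r$ real exponentials either vanishes identically or has at most $r-1$ real zeros [18, Part V].
- Take $m$ continuous functions, each defined on an interval, any two of which meet at most a fixed number of times. Their upper and lower envelopes have at most $m^{1+o(1)}$ pieces [19, Chs. 1 and 3].

Every determinant below, and every difference of two products of two such determinants, is a sum of $O(1)$ exponentials in $\lambda$.

A subset of $(0,\infty)$ with $c$ boundary points has at most $c+1$ components. The number of boundary points is invariant under complementation and subadditive under unions and intersections. Changing a set at one point adds at most one boundary point. It therefore suffices to count the boundary points of the inadmissible set, discarding exceptional scales as we go.

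**Step 1: Reduction to full rank.** In the basis $e_i-e_n$ of $V$, the form of column $k$ is the vector $v_k(\lambda)\in\mathbb R^{n-1}$ with entries $e^{\lambda A_{ik}}-e^{\lambda A_{nk}}$. Let $d\le n-1$ be the largest rank attained by the matrix of these vectors. If $d=0$, every scale is admissible.

Otherwise choose a $d\times d$ minor that is not identically zero, and discard its $O(1)$ zeros. At all remaining scales its rows span the row space, so we may delete the other coordinates. The vectors $v_k$ now span $\mathbb R^d$. The cone

$$
\mathcal C(\lambda)=\{\xi\in\mathbb R^d:\xi^\top v_k(\lambda)\ge0\text{ for all }k\}
$$

contains no line, and a certificate exists exactly when $\mathcal C(\lambda)\ne\{0\}$. If $d=1$, this depends only on the signs of the $v_k$, which gives $O(m)$ boundary points. Assume from now on that $d\ge2$.

**Step 2: Reduction to a plane.** If $\mathcal C(\lambda)\ne\{0\}$, it has an extreme ray, and that ray is orthogonal to $d-1$ independent vectors $v_k$. For a set $S$ of $d-2$ columns, write $v_S$ for the corresponding vectors. Let $E_S$ be the set of scales at which $v_S$ is independent and $\mathcal C(\lambda)$ contains a non-zero vector orthogonal to $v_S$. The inadmissible set is the union of the $O(m^{d-2})$ sets $E_S$.

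If $v_S$ is always dependent, then $E_S$ is empty. Otherwise choose coordinate vectors $e,e'$ for which $\det(v_S,e,e')$ is not identically zero, and discard its $O(1)$ zeros. The forms $\det(v_S,e,\cdot)$ and $\det(v_S,e',\cdot)$ are then a basis of the forms vanishing on $v_S$. Put

$$
\alpha_k=\det(v_S,e,v_k),\qquad \beta_k=\det(v_S,e',v_k).
$$

A scale lies in $E_S$ exactly when some $(\zeta_1,\zeta_2)\ne0$ satisfies $\alpha_k\zeta_1+\beta_k\zeta_2\ge0$ for all $k$.

**Step 3: Envelopes.** The existence of a solution with $\zeta_2=0$ depends only on the signs of the $\alpha_k$, and contributes $O(m)$ boundary points. Any other solution can be scaled so that $\zeta_2=\pm1$. Fix this sign, and discard the $O(m)$ zeros of those $\alpha_k$ that do not vanish identically. With $\rho_k=-\zeta_2\beta_k/\alpha_k$, a solution exists exactly when

$$
\max_{k:\alpha_k>0}\rho_k\le\min_{k:\alpha_k<0}\rho_k
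\qquad\text{and}\qquad
\zeta_2\beta_k\ge0\ \text{ whenever }\alpha_k\equiv0.
$$

Here an empty maximum is $-\infty$ and an empty minimum is $+\infty$. The second condition contributes $O(m)$ boundary points.

For the first condition, each $\rho_k$ splits into $O(1)$ continuous pieces on which $\alpha_k$ has constant sign. Two of the functions either agree identically or meet $O(1)$ times. After overlapping pieces of identical functions are merged, each of the two envelopes has at most $m^{1+o(1)}$ pieces. On each interval of their common subdivision, the comparison between them changes $O(1)$ times.

Each $E_S$ therefore has at most $m^{1+o(1)}$ boundary points. Summing over $S$ gives at most $m^{d-1+o(1)}\le m^{n-2+o(1)}$ windows. ∎
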